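# OPTIMAL REINSURANCE UNDER VaR AND CVaR WITH EXPECTED VALUE PREMIUMS: A PROOF BY QUANTILE AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chi and Tan (2011) found treaties that minimize the value at risk (VaR) and the conditional value at risk (CVaR) of an insurer's total exposure, for a non-negative integrable loss and an expected value premium. Under VaR, a minimizer is (i) a stop-loss treaty when the ceded loss is increasing and convex, (ii) a limited stop-loss treaty when the ceded and retained losses are both increasing, and (iii) a truncated stop-loss treaty when the retained loss is increasing and left-continuous. Under CVaR, a stop-loss treaty is a minimizer among all measurable treaties. In each case the treaty may degenerate to no reinsurance. We prove all of these results, with their explicit parameters and minimum values, from one observation: the premium is at least the average indemnity over any interval of quantile levels of a certain fixed length. Each lower bound then takes one line, and substitution shows that it is attained. No derivative is taken and no auxiliary minimization problem is solved.

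## KEYWORDS

Optimal reinsurance; Value at risk; Conditional value at risk; Expected value principle; Quantile function; Jensen's inequality.

## 1. INTRODUCTION

An insurer that buys reinsurance trades a reduction in risk against a premium. The best trade depends on how risk is measured and on which treaties are allowed.

Let the loss $X$ be a non-negative random variable with $\mathbb{E}[X]<\infty$. A treaty is described by a ceded loss function $f$ with $0\le f(x)\le x$, and it leaves the insurer with $R_f(x)=x-f(x)$. For expected value premiums, Borch (1960) and Arrow (1963) identified the stop-loss treaty $(x-d)_+$ as optimal under the variance and expected utility criteria, respectively. Cai and Tan (2007) and Cai et al. (2008) took up criteria based on tail risk measures. Chi and Tan (2011) then showed, for general loss distributions, that the VaR solution changes from stop-loss to limited stop-loss to truncated stop-loss as the admissible class grows, while the CVaR solution stays the same.

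Their proofs use an integral representation of convex functions, three optimization problems with a fixed premium, and Ohlin's lemma. Each of these steps is followed by a minimization over a deductible. Other arguments are known for individual classes.

- For convex treaties, Cheung (2010) reduces the problem geometrically to the family $c(x-d)_+$ and then optimizes the parameters.
- When $f$ and $R_f$ are both increasing, Chi and Tan (2013) improve an arbitrary treaty to a layer, whose deductible remains to be optimized.
- For that same class, the shortest route we know is the marginal indemnification method of Assa (2015); see also Cheung and Lo (2017). One writes $f$ as the integral of its derivative, expresses the objective as an integral against $f'$, and studies the sign of the integrand. Boonen et al. (2024, Theorem 1 and Corollary 1) recover the limited stop-loss solution in this way. This pointwise minimization neither enforces convexity nor admits discontinuous treaties.
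- For CVaR, Shyamalkumar and Wang (2026) apply the variational formula of Rockafellar and Uryasev (2002) in a model with several risks. They minimize state by state and then locate the threshold by one-sided derivatives.

The purpose of this paper is to replace these separate arguments by a single elementary one. The optimal treaties are due to the authors above, and our contribution is the proof. It is simpler in three respects.

First, one inequality serves every class and both risk measures. Let the premium be $\mathbb{E}[f(X)]/p$, and let $Z$ be a quantile of $X$ at a level drawn uniformly from an interval of length $p$. Then the premium is at least $\mathbb{E}[f(Z)]$. This removes the loading factor, so that the ceded and retained losses can be added back together through $R_f(z)+f(z)=z$.

Second, nothing is left to optimize. The bound obtained is already the minimum value, so there is no reduction to a parametric family and no search for a deductible.

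Third, the only tools are the quantile transform and, for convex treaties, Jensen's inequality. Atoms and gaps in the loss distribution need no separate treatment. We obtain Theorems 3.1–3.4 and 4.1 of Chi and Tan (2011) in full and keep their numbering. In Theorem 3.4, their local continuity and strict monotonicity assumption is weakened to the absence of an atom at the VaR.

Certifying optimality by a matching lower bound is the familiar idea of weak duality, and dual methods were applied to reinsurance by Balbás et al. (2009). The closest antecedent of our bounds is in risk sharing. Averages of quantiles over an interval are known as range value at risk, and Embrechts et al. (2018) prove a subadditivity inequality for them. Remarks 3.3 and 4.1 describe the overlap. We do not use their inequality, and we are not aware of an earlier appearance of the arguments in Subsections 3.1 and 3.2.

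Section 2 sets up the models and proves the premium inequality. Sections 3 and 4 treat VaR and CVaR, and Section 5 concludes.

## 2. RISK MEASURE BASED MODELS AND A PREMIUM INEQUALITY

Throughout, "increasing" and "decreasing" are meant in the weak sense, $x\wedge y=\min\{x,y\}$, $(x)_+=\max\{x,0\}$, and $\mathbb{I}$ denotes an indicator. Fix a safety loading $\rho>0$ and put $p=1/(1+\rho)$. The premium and the insurer's total exposure are

$$\Pi_f(X)=(1+\rho)\,\mathbb{E}[f(X)]=\frac{\mathbb{E}[f(X)]}{p},\qquad T_f(X)=R_f(X)+\Pi_f(X).$$

As in Chi and Tan (2011), the level $\alpha$ satisfies $0<\alpha<\mathbb{P}(X>0)$.

**Definition 2.1.** *For a non-negative random variable $Y$ and $s>0$, let*

$$VaR_s(Y)=\inf\{x\ge0:\mathbb{P}(Y>x)\le s\},\qquad CVaR_\alpha(Y)=\frac1\alpha\int_0^\alpha VaR_s(Y)\,\mathrm{d}s.$$

Thus $VaR_s(Y)$ is decreasing in $s$ and vanishes for $s\ge1$. Adding a non-negative constant to $Y$ adds that constant to $VaR_\alpha(Y)$ and to $CVaR_\alpha(Y)$. Right-continuity of $x\mapsto\mathbb{P}(Y>x)$ gives

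$$VaR_s(Y)\le x\iff\mathbb{P}(Y>x)\le s\qquad(x\ge0).\tag{2.1}$$

In particular, $VaR_U(Y)$ has the same distribution as $Y$ when $U$ is uniform on $(0,1)$. This is the quantile transform.

**Definition 2.2.** *Let $\mathcal C$ be the set of measurable functions $f$ on $[0,\infty)$ with $0\le f(x)\le x$, and let*

$$\begin{aligned}
\mathcal C^1&=\{f\in\mathcal C: f\text{ is increasing and convex}\},\\
\mathcal C^2&=\{f\in\mathcal C: f\text{ and }R_f\text{ are increasing}\},\\
\mathcal C^3&=\{f\in\mathcal C: R_f\text{ is increasing and left-continuous}\},\\
\mathcal C^{3'}&=\{f\in\mathcal C: R_f\text{ is increasing}\}.
\end{aligned}$$

These classes are nested in the order listed. If $f\in\mathcal C^1$, then $R_f$ is concave and non-negative on $[0,\infty)$, hence increasing. If $f\in\mathcal C^2$, then $0\le R_f(y)-R_f(x)\le y-x$ for $x\le y$, so $R_f$ is continuous.

The problem is to minimize $VaR_\alpha(T_f(X))$ or $CVaR_\alpha(T_f(X))$ over one of these classes. A treaty is called optimal if it attains the minimum; it need not be the only one that does. We write $q(s)=VaR_s(X)$ and

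$$v=q(\alpha)>0,\qquad d^*=q(p),\qquad\beta=d^*+(1+\rho)\,\mathbb{E}[(X-d^*)_+].$$

**Lemma 2.1.** *Let $I\subset(0,\infty)$ be an interval of length $\ell\in(0,\infty)$, and let $Z_I=q(U_I)$, where $U_I$ is uniform on $I$. For every measurable $h\ge0$ with $h(0)=0$,*

$$\frac{\mathbb{E}[h(X)]}{\ell}\ge\mathbb{E}[h(Z_I)].$$

*Equality holds if $h(q(s))=0$ for almost every $s>0$ outside $I$.*

**Proof.** By the quantile transform, and because $h(q(s))=0$ for $s\ge1$,

$$\mathbb{E}[h(X)]=\int_0^\infty h(q(s))\,\mathrm{d}s\ge\int_I h(q(s))\,\mathrm{d}s=\ell\,\mathbb{E}[h(Z_I)].\qquad\square$$

We abbreviate $Z=Z_{(0,p)}$. Since $q(s)\le d^*$ for $s\ge p$, the lemma gives, for $f\in\mathcal C$,

$$\Pi_f(X)\ge\mathbb{E}[f(Z)],\quad\text{with equality if }f=0\text{ on }[0,d^*].\tag{2.2}$$

Also $Z\ge d^*$, so the choice $f(x)=(x-d^*)_+$ in (2.2) yields

$$\mathbb{E}[Z]=\beta.\tag{2.3}$$

## 3. OPTIMAL TREATIES UNDER THE VaR RISK MEASURE

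We first record how VaR acts on an increasing retained loss function. The fact is standard (compare Dhaene et al. (2002), Theorem 1), and we include its proof.

**Lemma 3.1.** *For $f\in\mathcal C^{3'}$,*

$$R_f(v-)+\Pi_f(X)\le VaR_\alpha(T_f(X))\le R_f(v)+\Pi_f(X).$$

*In particular,*

$$VaR_\alpha(T_f(X))=R_f(v)+\Pi_f(X)\qquad\text{for }f\in\mathcal C^3.\tag{3.1}$$

**Proof.** Let $r=VaR_\alpha(R_f(X))$, so that $VaR_\alpha(T_f(X))=r+\Pi_f(X)$. We use (2.1) throughout. From $\mathbb{P}(R_f(X)>R_f(v))\le\mathbb{P}(X>v)\le\alpha$ we get $r\le R_f(v)$. If $R_f(x)>r$, then $\mathbb{P}(X>x)\le\mathbb{P}(R_f(X)>r)\le\alpha$, and so $x\ge v$. Hence $R_f(v-)\le r$. $\square$

### 3.1. VaR minimization over $\mathcal C^1$

**Theorem 3.1.** *The minimum of $VaR_\alpha(T_f(X))$ over $\mathcal C^1$ is $v\wedge\beta$. It is attained by*

$$f^{*1}(x)=\begin{cases}(x-d^*)_+,&v>\beta;\\ c\,(x-d^*)_+\ \text{ for any }c\in[0,1],&v=\beta;\\ 0,&v<\beta.\end{cases}$$

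**Proof.** Let $f\in\mathcal C^1$. By (2.2), Jensen's inequality and (2.3), we have $\Pi_f(X)\ge\mathbb{E}[f(Z)]\ge f(\beta)$. Since $R_f$ and $f$ are increasing, (3.1) gives

$$VaR_\alpha(T_f(X))\ge R_f(v)+f(\beta)\ge R_f(v\wedge\beta)+f(v\wedge\beta)=v\wedge\beta.$$

For $c\in[0,1]$, the treaty $f(x)=c(x-d^*)_+$ lies in $\mathcal C^1$ and satisfies $R_f(v)\le v-c(v-d^*)$ and $\Pi_f(X)=c(\beta-d^*)$. Hence $VaR_\alpha(T_f(X))\le(1-c)v+c\beta$. For the treaties in the statement, the right side equals $v\wedge\beta$. $\square$

**Remark 3.1.** The geometric reduction of Cheung (2010) uses a supporting line of $f$ at $v$, after which a slope and a deductible must be optimized. Jensen's inequality amounts to using a supporting line at $\beta$, and this choice gives the minimum value at once.

### 3.2. VaR minimization over $\mathcal C^2$

**Theorem 3.2.** *The minimum of $VaR_\alpha(T_f(X))$ over $\mathcal C^2$ is attained by*

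$$f^{*2}(x)=\big((x\wedge v)-d^*\big)_+=\begin{cases}\min\{(x-d^*)_+,\,v-d^*\},&d^*<v;\\0,&d^*\ge v.\end{cases}$$

*Its value is*

$$(d^*\wedge v)+(1+\rho)\,\mathbb{E}\big[\min\{(X-d^*)_+,(v-d^*)_+\}\big]=\mathbb{E}[Z\wedge v].$$

**Proof.** For $f\in\mathcal C^2$, (3.1), (2.2) and monotonicity give

$$VaR_\alpha(T_f(X))\ge\mathbb{E}[R_f(v)+f(Z)]\ge\mathbb{E}[R_f(Z\wedge v)+f(Z\wedge v)]=\mathbb{E}[Z\wedge v].$$

Now take $f=f^{*2}$, which belongs to $\mathcal C^2$. The first inequality is an equality because $f=0$ on $[0,d^*]$. For the second, note that $f(Z)=f(Z\wedge v)$. Moreover, $R_f(x)=x\wedge d^*$ on $[0,v]$ and $Z\ge d^*$, so $R_f(Z\wedge v)=d^*\wedge v=R_f(v)$. The bound is therefore attained, and (3.1) gives the stated value. $\square$

**Remark 3.2.** The minima over $\mathcal C^1$ and $\mathcal C^2$ are $\mathbb{E}[Z]\wedge v$ and $\mathbb{E}[Z\wedge v]$. The cost of requiring a convex treaty is thus exactly the gap in Jensen's inequality for the function $z\mapsto z\wedge v$.

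### 3.3. VaR minimization over $\mathcal C^3$ and $\mathcal C^{3'}$

Here $f$ need not be increasing, so we move the interval past the levels at which $q$ exceeds $v$. Put

$$a=\mathbb{P}(X>v),\qquad\gamma=q(a+p),\qquad W=Z_{(a,\,a+p)}.$$

We allow $a+p\ge1$, in which case $\gamma=0$. By (2.1), $q(s)>v$ exactly when $s<a$. Consequently

$$\gamma\le W\le v.\tag{3.2}$$

**Theorem 3.3.** *The minimum of $VaR_\alpha(T_f(X))$ over $\mathcal C^3$ is attained by*

$$f^{*3}(x)=(x-\gamma)_+\,\mathbb{I}(x\le v).$$

*Its value is*

$$\gamma+(1+\rho)\,\mathbb{E}\big[(X-\gamma)_+\,\mathbb{I}(X\le v)\big]=\mathbb{E}[W].$$

**Proof.** For $f\in\mathcal C^3$, (3.1), Lemma 2.1 and (3.2) give

$$VaR_\alpha(T_f(X))\ge R_f(v)+\mathbb{E}[f(W)]\ge\mathbb{E}[R_f(W)+f(W)]=\mathbb{E}[W].$$

Now take $f=f^{*3}$. Then $R_f(x)$ equals $x\wedge\gamma$ on $[0,v]$ and $x$ on $(v,\infty)$, so $f\in\mathcal C^3$. We have $f(q(s))=0$ for $s<a$, where $q(s)>v$, and for $s\ge a+p$, where $q(s)\le\gamma$. The first inequality is therefore an equality. So is the second, because $R_f(W)=\gamma=R_f(v)$ by (3.2). The stated value follows from (3.1). $\square$

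**Theorem 3.4.** *If $\mathbb{P}(X=v)=0$, then $f^{*3}$ also minimizes $VaR_\alpha(T_f(X))$ over $\mathcal C^{3'}$. This applies in particular when the distribution function of $X$ is continuous and strictly increasing near $v$.*

**Proof.** Lemma 2.1 with $h(x)=\mathbb{I}(x=v)$ shows that $\mathbb{P}(W=v)=0$, so $W<v$ almost surely. For $f\in\mathcal C^{3'}$, Lemmas 3.1 and 2.1 then give

$$VaR_\alpha(T_f(X))\ge R_f(v-)+\mathbb{E}[f(W)]\ge\mathbb{E}[R_f(W)+f(W)]=\mathbb{E}[W].$$

By Theorem 3.3, $f^{*3}$ attains this bound. $\square$

**Remark 3.3.** For $\alpha+p<1$ and non-negative integrable $Y_1,Y_2$, a special case of the inequality of Embrechts et al. (2018) reads

$$VaR_\alpha(Y_1)+CVaR_p(Y_2)\ge\frac1p\int_\alpha^{\alpha+p}VaR_s(Y_1+Y_2)\,\mathrm{d}s.$$

Combined with $\Pi_f(X)\ge CVaR_p(f(X))$, it also yields the lower bound $\mathbb{E}[W]$ when $a=\alpha$. The proofs above need only the monotonicity of $R_f$ in its place. Starting the interval at $a$ keeps the bound in Theorem 3.3 exact when $X$ has an atom at $v$.

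**Remark 3.4.** Theorem 3.4 fails if its hypothesis is simply dropped. Let $\alpha<p$ and $X=U\wedge(1-\alpha)$, with $U$ uniform on $(0,1)$. Then $v=1-\alpha$, $\mathbb{P}(X=v)=\alpha$ and $\gamma=1-p<v$. The treaty $f(x)=(x-\gamma)_+\mathbb{I}(x<v)$ lies in $\mathcal C^{3'}$, has $VaR_\alpha(R_f(X))=\gamma$, and has a strictly smaller premium than $f^{*3}$.

## 4. OPTIMAL TREATIES UNDER THE CVaR RISK MEASURE

Let $Y$ be non-negative and integrable, and put $t=VaR_\alpha(Y)$. Since $VaR_s(Y)\ge t$ for $s<\alpha$ and $VaR_s(Y)\le t$ for $s\ge\alpha$, the quantile transform gives the well-known identity (see Rockafellar and Uryasev (2002))

$$CVaR_\alpha(Y)=t+\frac1\alpha\int_0^1\big(VaR_s(Y)-t\big)_+\,\mathrm{d}s=t+\frac{\mathbb{E}[(Y-t)_+]}{\alpha}.\tag{4.1}$$

**Theorem 4.1.** *Over each of the classes in Definition 2.2, $CVaR_\alpha(T_f(X))$ is minimized by*

$$f^*(x)=\begin{cases}(x-d^*)_+,&\alpha<1/(1+\rho);\\0,&\alpha\ge1/(1+\rho).\end{cases}$$

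*The minimum is $\beta$ in the first case and $CVaR_\alpha(X)$ in the second.*

**Proof.** Since $f^*\in\mathcal C^1$, it suffices to treat $\mathcal C$. Let $m=\max\{\alpha,p\}$. Given $f\in\mathcal C$, put

$$t=VaR_\alpha(R_f(X)),\qquad h(x)=(R_f(x)-t)_++f(x).$$

Then $h\ge0$, $h(0)=0$ and $t+h(x)\ge x$. By (4.1) and Lemma 2.1,

$$CVaR_\alpha(T_f(X))\ge t+\frac{\mathbb{E}[h(X)]}{m}\ge t+\mathbb{E}[h(Z_{(0,m)})]\ge\mathbb{E}[Z_{(0,m)}].$$

If $\alpha\ge p$, the bound is $CVaR_\alpha(X)$, and $f=0$ attains it. If $\alpha<p$, the bound is $\beta$ by (2.3). The treaty $f(x)=(x-d^*)_+$ attains it, because $T_f(X)\le d^*+\Pi_f(X)=\beta$ in every state. $\square$

**Remark 4.1.** The lower bound equals $CVaR_m(X)$. It can also be deduced from $\Pi_f(X)\ge CVaR_p(f(X))$ and the subadditivity of $CVaR_m$, as in risk sharing between two CVaR agents (Embrechts et al. (2018)). The proof above does not assume subadditivity.

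## 5. CONCLUDING REMARKS

Under the expected value principle, the optimal treaties of Chi and Tan (2011) are all verified by discarding the premium paid outside one interval of quantile levels. The minimum values of VaR over $\mathcal C^1$, $\mathcal C^2$ and $\mathcal C^3$ are, in that order,

$$\mathbb{E}[Z]\wedge v\ \ge\ \mathbb{E}[Z\wedge v]\ \ge\ \mathbb{E}[W],$$

and the minimum value of CVaR is $CVaR_{\max\{\alpha,p\}}(X)$ in every class.

The argument relies on the form of the premium. It bypasses the fixed-premium problems that Chi and Tan solve as intermediate steps, and it does not address other premium principles. For those questions, the comparison and marginal indemnification methods cited in Section 1 have a wider reach.
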